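# Beyond Local Convergence: Traps for Jacobi-Like Joint Diagonalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many moment matching algorithms end with a Jacobi-like joint diagonalization. We show that this step can fail on an open set of exactly diagonalizable inputs. For every $\epsilon>0$, we construct $K$ commuting symmetric $K\times K$ matrices, with $K$ very large, that form a non-degenerate local minimum of the off-diagonal criterion, although more than a fraction $1-\epsilon$ of their squared norm lies off the diagonal. From any sufficiently close jointly diagonalizable input, the orthogonal Jacobi algorithm and three shear–rotation algorithms stay near this point forever. Two of the four also do so under arbitrary small noise. As a consequence, there is an identifiable non-Gaussian CCA model on which the generalized covariance method, with its default settings and exact moments, returns loadings nearly orthogonal to all the true ones. Spurious minima also occur for the cumulants of discrete CCA, whereas the orthogonal criterion for a complete set of ICA cumulant slices has none.

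## 1. Introduction

Joint diagonalization is a standard tool for estimating latent variable models. Given several square matrices, one looks for a basis in which all of them are as diagonal as possible. The Jacobi algorithms of Bunse-Gerstner et al. (1993) and Cardoso & Souloumiac (1996) build this basis from optimal plane rotations. The same scheme underlies JADE (Cardoso & Souloumiac, 1993), a classical algorithm for independent component analysis (ICA).

Podosinnikova et al. (2016) extend the approach to non-Gaussian, discrete, and mixed canonical correlation analysis (CCA). Their matrices are not symmetric, so they alternate rotations with shears (Fu & Gao, 2006; Iferroudjene et al., 2009; Luciani & Albera, 2010). They report stable behavior and point out the lack of convergence guarantees. To our knowledge, the basic question has been open even for rotations alone: *if an exact joint diagonalizer exists, is it found from almost every starting point?* We show that the answer is no.

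**Traps.** We construct commuting symmetric matrices at which the criterion has a spurious local minimum, over both orthogonal and general similarities. We then prove that the algorithms cannot leave its neighborhood (Sections 2 and 3). This second step needs its own argument, because some of the algorithms do not decrease the criterion monotonically.

**Multi-view models.** The landscape depends on the eigenvalues only through a Gram matrix. For a complete set of ICA cumulant slices, this matrix is diagonal and every local minimum over orthogonal matrices is global. CCA loses this property, and we realize our traps with the target matrices of Podosinnikova et al. (Section 4).

**Scope.** Our matrices are far too large for experiments, so the results do not contradict the good behavior observed in practice. They rule out a general convergence theorem. We use many matrices, and the case of two remains open.

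## 2. Joint diagonalization algorithms

### 2.1. Shears and rotations

Let $\mathcal A=(A_1,\dots,A_P)$ be a family of real $K\times K$ matrices. Matrix norms are Frobenius norms, and $\circ$ is the entrywise product. Put
$$\|\mathcal A\|^2=\sum_p\|A_p\|^2,\qquad \mathrm{Off}(\mathcal A)=\sum_p\sum_{i\ne j}(A_p)_{ij}^2 .$$

**Algorithms.** A sweep visits all pairs $i<j$ in an arbitrary fixed order. At each pair, $\mathcal A$ is replaced first by $S^{-1}\mathcal AS$ and then by $U^\top\mathcal AU$. These transforms act on the coordinates $i,j$ as
$$S=\begin{pmatrix}\cosh y&\sinh y\\ \sinh y&\cosh y\end{pmatrix},\qquad U=\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix}.$$
The angle $\theta\in[-\pi/4,\pi/4]$ minimizes $\mathrm{Off}$. Following the description by Podosinnikova et al. (2016), we consider four rules for the shear:

- **OJD** sets $y=0$. This is the orthogonal Jacobi algorithm.
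- **NOJD** minimizes $\|\mathcal A\|^2$.
- **JUST** minimizes $\mathrm{Off}(\mathcal A)$.
- **JDTM**, the rule used in their experiments, minimizes $\sum_p[(A_p)_{ij}^2+(A_p)_{ji}^2]$.

**The Gram matrix.** A family is jointly diagonalizable if $A_p=Z\Lambda_pZ^{-1}$ with real $Z$ and real diagonal $\Lambda_p$. Let $\lambda_k\in\mathbb R^P$ collect the $k$-th diagonal entries of the $\Lambda_p$, and let $\Gamma_{kl}=\langle\lambda_k,\lambda_l\rangle$. Then
$$\mathrm{Off}(\mathcal A)=\|\mathcal A\|^2-\Phi(Z),\qquad \Phi(Z)=\operatorname{tr}\big(B(Z)\,\Gamma B(Z)^\top\big),\qquad B(Z)=Z\circ Z^{-\top}. \tag{1}$$
Each row of $B(Z)$ sums to one.

**Related work.** Bunse-Gerstner et al. (1993) prove local quadratic convergence for commuting normal pairs. Special inputs that no single rotation improves have long been known (Voevodin, 1967), but such examples alone leave open convergence from almost every start. Li et al. (2018) and Usevich et al. (2020) prove convergence of Jacobi-type methods to stationary points. Kuleshov et al. (2015) study convergence empirically and under small noise, and Colombo & Vlassis (2016) give perturbation bounds for joint triangularization. The exact problem is easy by other means, such as diagonalizing a random linear combination (He & Kressner, 2024). The failure shown here therefore belongs to the algorithms.

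### 2.2. Existence of traps

**Theorem 1.** *For every $\epsilon>0$ there are an integer $K$, an orthogonal $K\times K$ matrix $Q$ with all $|Q_{ik}|<\epsilon$, and a positive definite $\Gamma$ with the following property. Let $\lambda_1,\dots,\lambda_K\in\mathbb R^P$ have as Gram matrix a positive multiple of $\Gamma$, which is possible with $P=K$. Put $\mathcal A^*=(Q\Lambda_pQ^\top)_{p\le P}$. Then:*

*(a) $\mathrm{Off}(\mathcal A^*)>(1-\epsilon)\|\mathcal A^*\|^2$, and $\mathcal A^*$ is a local minimum of $\mathrm{Off}$ on its similarity class, with positive definite Hessian.*

*(b) Every neighborhood $\mathcal U$ of $\mathcal A^*$ contains a neighborhood $\mathcal V$ such that OJD, NOJD, JUST, and JDTM never leave $\mathcal U$ when started at a jointly diagonalizable family in $\mathcal V$. For OJD and NOJD, this holds for every family in $\mathcal V$.*

In particular, all four algorithms fail with positive probability from a uniformly random orthogonal initialization. Part (a) is proved in Section 3 and part (b) in Appendix C.

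## 3. Rigid orthogonal matrices

The function $\Phi$ is convex in $B$. If $B$ could range over all doubly stochastic matrices, only permutations would be strict local maxima. We therefore look for a sparse orthogonal $Q$ whose every small orthogonal deformation creates new non-zero entries, and we choose $\Gamma$ to penalize those entries.

### 3.1. The required properties

Let $\Pi$ set to zero the entries of a matrix outside the support of $Q$, and let
$$\mathcal N=\{\operatorname{diag}(a)+Q\operatorname{diag}(b)Q^\top:\ a,b\in\mathbb R^K\}.$$

**Lemma 2.** *Fix a multiple of four $w\ge16$ and put $\rho^2=4/w$. For every large power of two $d$, there are an orthogonal $Q$ and a positive definite $\Gamma$ with the following properties. The $o(1)$ terms, for $d\to\infty$, are uniform in the indices.*

- *(Q1) The non-zero entries of $Q$ equal $\pm d^{-1/2}$ and form a connected bipartite graph.*
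- *(Q2) If $X$ is skew-symmetric, then $\|(I-\Pi)(XQ)\|^2\ge (w/d)\|X\|^2$.*
- *(Q3) If $X$ is symmetric, then $(I-\Pi)(XQ)=0$ exactly when $X\in\mathcal N$.*
- *(G1) $\Gamma_{kk}=g_0=1+o(1)$, and $\Gamma_{kl}\le\rho^2+o(1)$ for $k\ne l$. If the supports of columns $k\neq l$ of $Q$ intersect, then $\Gamma_{kl}$ equals a constant $g_2=\rho^2+o(1)$.*
- *(G2) The matrix $C=(Q\circ Q)\Gamma$ equals a constant $c=\rho^2+o(1)$ on the support of $Q$. Its other entries lie in $[0,\rho^4+o(1)]$.*

The proof is in Appendices A and B. It starts from the orthogonal signing of the $d$-cube used by Huang (2019). That matrix is not rigid, since the weights of the $d$ edge directions can be varied freely. We remove this freedom by taking a quotient by a group that acts freely on the vertices and transitively on the directions.

Two ingredients are borrowed. Signed quotients of the cube by doubly even codes appear in Doran et al. (2011). The use of dual distance to remove low Fourier frequencies follows Khot & Naor (2006).

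### 3.2. From rigidity to a local minimum

We prove Theorem 1(a). By homogeneity, we may assume that the Gram matrix is $\Gamma$. Choose $w>4/\epsilon$ and then $d>\epsilon^{-2}$ large. Since $\Phi(Q)=Kc$ and $\|\mathcal A^*\|^2=Kg_0$,
$$\mathrm{Off}(\mathcal A^*)/\|\mathcal A^*\|^2=1-4/w+o(1)>1-\epsilon .$$

**Expansion of $\Phi$.** Write $Z=e^XQ$ and $X=X_a+X_s$, with $X_a$ skew-symmetric and $X_s$ symmetric. Then $Z^{-\top}=e^{X_a-X_s}Q$. Put $\Delta=B(Z)-B(Q)$. Its entries sum to zero, so
$$\Phi(Z)-\Phi(Q)=-2\sum_{i,k}(c-C_{ik})\Delta_{ik}+\operatorname{tr}(\Delta\Gamma\Delta^\top).$$
By (G2), only entries outside the support contribute to the first term. For these entries,
$$\Delta_{ik}=(X_aQ)_{ik}^2-(X_sQ)_{ik}^2+O(\|X\|^3).$$

For the second term, the linear part of $\Delta$ is $2Q\circ(X_aQ)$. Each of its rows sums to zero and is supported on the support of the corresponding row of $Q$. By (G1), $\Gamma$ restricted to that set is $\gamma I+g_2\mathbf 1\mathbf 1^\top$, where $\gamma=g_0-g_2$. Therefore
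$$\Phi(e^XQ)=\Phi(Q)-q(X_a)+J(X_s)+O(\|X\|^3), \tag{2}$$
where
$$J(X)=2\sum_{i,k}(c-C_{ik})(XQ)_{ik}^2,\qquad q(X)=J(X)-\frac{4\gamma}{d}\|\Pi(XQ)\|^2 .$$
By (Q2), (G2), and $w\rho^2=4$, for large $d$,
$$q(X_a)\ge\frac{2w(\rho^2-\rho^4)-4(1-\rho^2)-o(1)}{d}\,\|X_a\|^2\ge\frac2d\|X_a\|^2. \tag{3}$$
This already gives a spurious minimum over orthogonal similarities. By (Q3), the form $J$ on symmetric matrices is positive semi-definite with kernel $\mathcal N$.

**General similarities.** For symmetric $X$, expansion in an eigenbasis of $X$ gives
$$\|e^X\mathcal A^*e^{-X}\|^2=\|\mathcal A^*\|^2+2N(X)+O(\|X\|^3),\qquad N(X)=\sum_p\|[X,A_p^*]\|^2 .$$
By the polar decomposition of $e^X$, the same holds for general $X$ with $N(X_s)$ in place of $N(X)$. The quadratic term of $\mathrm{Off}$ is thus $q(X_a)+2N(X_s)-J(X_s)$.

Let $\widetilde X$ be the off-diagonal part of $Q^\top X_sQ$. By (G1),
$$N(X_s)=\sum_{k\ne l}\widetilde X_{kl}^2\|\lambda_k-\lambda_l\|^2\ge(2-2\rho^2-o(1))\|\widetilde X\|^2 .$$
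The matrices $X_sQ$ and $Q\widetilde X$ agree outside the support of $Q$, so $J(X_s)\le2c\|\widetilde X\|^2$. As $\rho^2\le1/4$, we get $2N(X_s)-J(X_s)\ge2\|\widetilde X\|^2$.

Hence the quadratic term is positive unless $X=Q\operatorname{diag}(b)Q^\top$. These are exactly the matrices that commute with $\mathcal A^*$, and any complement of them parametrizes the similarity class near $\mathcal A^*$. This proves Theorem 1(a). ∎

## 4. Consequences for moment matching

### 4.1. ICA

After whitening, the mixing matrix $Z$ of ICA is orthogonal. The $K$ coordinate slices of the third cumulant have $\lambda_k=\kappa_kZe_k$, where $\kappa_k$ is the third cumulant of source $k$. Thus $\Gamma$ is diagonal. The same is true for the complete set of fourth-order slices in JADE.

**Proposition 3.** *If $\Gamma$ is diagonal with positive diagonal entries, every local maximum of $\Phi$ on the orthogonal group is a signed permutation.*

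The proof is in Appendix D. The case $\Gamma=I$ is the $\ell_4$ problem of Zhai et al. (2020). We recall the test direction used in the proof from later work on that problem, for which we have no reference. We include the proposition for contrast and claim no priority for it.

### 4.2. CCA

**Models.** Non-Gaussian CCA is the model $x_j=D_j\alpha+\varepsilon_j$ for $j=1,2$, where $\alpha_1,\dots,\alpha_K,\varepsilon_1,\varepsilon_2$ are independent. In discrete CCA, $x_j$ is Poisson with this mean. Both are identifiable for full-rank loadings and non-Gaussian sources when second moments are finite (Podosinnikova et al., 2016, Theorem 1).

**Default settings.** That paper computes whitening matrices $W_1,W_2$ from the SVD of $\operatorname{cov}(x_1,x_2)$ and proposes two kinds of target matrices:

- The cumulant targets are the whitened projections of the T-cumulants onto the vectors $W_j^\top e_p$.
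- The generalized covariance targets are $W_1S_{12}(t)W_2^\top$, where $S_{12}(t)$ is the cross-view block of the Hessian of the cumulant generating function. The processing points are $(\delta_1W_1^\top e_p;0)$ and $(0;\delta_2W_2^\top e_p)$. Here $\delta_j$ is $0.1$ divided by the average of $\mathbb E|x_{jm}|$ over the coordinates $m$.

Both sets also contain the identity matrix, which affects no step and which we omit. If $R$ is the product of the transforms applied so far, starting from $R=I$, the estimate is $\widehat D_1=W_1^\dagger R$.

**Theorem 4.** *For every $\epsilon>0$, the following identifiable models exist, with $K$ as in Theorem 1 and square invertible loading matrices.*

*(a) A non-Gaussian CCA model with this property: when any of the four algorithms is run on the default population generalized covariance targets, at every iteration each column of $\widehat D_1$ has absolute cosine less than $\epsilon$ with each column of $D_1$.*

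*(b) A discrete CCA model, with exponential sources and positive loadings, whose default population cumulant targets are similar to a family $\mathcal A^*$ of Theorem 1. All four algorithms therefore fail for a non-empty open set of initial matrices $R$.*

The proof is in Appendix E. Part (a) uses the default initialization $R=I$. Part (b) makes no claim about that initialization.

### 4.3. Random restarts

A trap may have a small basin. For gradient flow, combining many traps makes failure typical.

**Theorem 5.** *There are constants $P_0$ and $c_0>0$ such that, for infinitely many $K$, some $P_0$ commuting symmetric $K\times K$ matrices with distinct $\lambda_k$ have this property: the gradient flow of $\mathrm{Off}$ on the orthogonal group, from a uniformly random start, converges to a joint diagonalizer with probability at most $2e^{-c_0K}$.*

The proof, in Appendix F, uses eigenvalues on two widely separated scales. We do not prove the analogous bound for cyclic sweeps.

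## Conclusion

Exact diagonalizability does not ensure that Jacobi-like algorithms find a joint diagonalizer, even from almost every start. A convergence theorem must restrict the eigenvalues, the size or number of the matrices, or the initialization, or else change the algorithm. The smallest $K$ and $P$ that admit a trap remain unknown.

## References

- Bunse-Gerstner, A., Byers, R., and Mehrmann, V. Numerical methods for simultaneous diagonalization. *SIAM J. Matrix Anal. Appl.*, 1993.
- Cardoso, J.-F. and Souloumiac, A. Blind beamforming for non-Gaussian signals. *IEE Proc. F*, 1993.
- Cardoso, J.-F. and Souloumiac, A. Jacobi angles for simultaneous diagonalization. *SIAM J. Matrix Anal. Appl.*, 1996.
- Colombo, N. and Vlassis, N. Approximate joint matrix triangularization. arXiv:1607.00514, 2016.
- Doran, C. et al. Codes and supersymmetry in one dimension. *Adv. Theor. Math. Phys.*, 2011.
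- Fu, T. and Gao, X. Simultaneous diagonalization with similarity transformation for non-defective matrices. *ICASSP*, 2006.
- He, H. and Kressner, D. Randomized joint diagonalization of symmetric matrices. *SIAM J. Matrix Anal. Appl.*, 2024.
- Huang, H. Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. *Ann. of Math.*, 2019.
- Iferroudjene, R., Abed-Meraim, K., and Belouchrani, A. A new Jacobi-like method for joint diagonalization of arbitrary non-defective matrices. *Appl. Math. Comput.*, 2009.
- Khot, S. and Naor, A. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 2006.
- Kuleshov, V., Chaganty, A., and Liang, P. Simultaneous diagonalization: the asymmetric, low-rank, and noisy settings. arXiv:1501.06318, 2015.
- Li, J., Usevich, K., and Comon, P. Globally convergent Jacobi-type algorithms for simultaneous orthogonal symmetric tensor diagonalization. *SIAM J. Matrix Anal. Appl.*, 2018.
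- Lidl, R. and Niederreiter, H. *Finite Fields*. Cambridge University Press, 1997.
- Luciani, X. and Albera, L. Joint eigenvalue decomposition using polar matrix factorization. *LVA/ICA*, 2010.
- Podosinnikova, A., Bach, F., and Lacoste-Julien, S. Beyond CCA: moment matching for multi-view models. *ICML*, 2016.
- Usevich, K., Li, J., and Comon, P. Approximate matrix and tensor diagonalization by unitary transformations: convergence of Jacobi-type algorithms. *SIAM J. Optim.*, 2020.
- Voevodin, V. V. An extension of the method of Jacobi (in Russian). 1967.
- Zhai, Y., Yang, Z., Liao, Z., Wright, J., and Ma, Y. Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group. *JMLR*, 2020.

## Appendix

- Appendices A and B construct $Q$ and $\Gamma$, proving Lemma 2.
- Appendix C analyzes the four algorithms.
- Appendices D and E treat ICA and CCA.
- Appendix F treats random restarts.

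### A. The matrix $Q$

#### A.1. A group acting on the cube

Let $\mathbb F$ be the field with $d=2^m$ elements, and let $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ be its trace. We view the cube $\Omega$ as the set of functions $v:\mathbb F\to\mathbb F_2$. Write $|v|$ for the Hamming weight and $1_a$ for the indicator of $a\in\mathbb F$. Define
$$\mathcal C=\{\mathrm{Tr}\,u(x):\ u\in\mathbb F[x],\ \deg u\le w-2\},$$
$$H=\{(s,f):\ s\in\mathbb F,\ f\in\mathrm{Tr}(sx^{w-1})+\mathcal C\}.$$
Let $(s,f)$ act by $v\mapsto v(\cdot+s)+f$. Translating a polynomial preserves its leading coefficient, so $H$ is a group of isometries with product
$$(s,f)(s',f')=(s+s',\,f+f'(\cdot+s)).$$
It has at most $d^w$ elements, contains the translations by $\mathcal C$, and is transitive on the edge directions.

Identify $\mathbb F$ with $\mathbb F_2^m$. The function $\mathrm{Tr}(bx^j)$ has Boolean degree at most the number of ones in the binary expansion of $j$. Each $f$ above therefore has degree at most $r=\lceil\log_2w\rceil$. We take $m\ge2r+3$. Then $|f|$ is even, and $H$ preserves parity.

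**Fact (F1).** *A non-empty set $S\subset\mathbb F$ with $\sum_{x\in S}f(x)=0$ for all $f\in\mathcal C$ has at least $w$ elements.*

Indeed, on at most $w-1$ points, a polynomial of degree at most $w-2$ can take arbitrary values.

**Fact (F2).** *For large $d$, every $h\ne1$ in $H$ moves every vertex by at least $d/5$.*

We use Weil's bound: if $u\in\mathbb F[x]$ has odd degree $j$, then $|\sum_x(-1)^{\mathrm{Tr}\,u(x)}|\le(j-1)\sqrt d$ (Lidl & Niederreiter, 1997, Theorem 5.38). The identity $\mathrm{Tr}(b^2x^{2j})=\mathrm{Tr}(bx^j)$ eliminates positive even powers. So each element of $\mathcal C$ is constant or the trace of a polynomial of odd degree less than $w$. Each non-zero element thus has weight at least $(d-w\sqrt d)/2$. This settles the case $h=(0,f)$.

Now let $h=(s,\mathrm{Tr}\,u)$ with $s\ne0$ and $u=sx^{w-1}+u_{w-2}x^{w-2}+\cdots$. Then $h^2$ is translation by $\mathrm{Tr}(u(x+s)+u(x))$. This polynomial has degree at most $w-2$. Because $4\mid w$, its coefficient of $x^{w-3}$ is
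$$\binom{w-1}{2}s^3+(w-2)\,u_{w-2}\,s=s^3\ne0 .$$
Eliminating the even powers creates only terms of degree at most $(w-2)/2<w-3$. By Weil's bound, $h^2$ moves every vertex by at least $(d-w\sqrt d)/2$. By the triangle inequality, $h$ moves it at least half as far. This proves (F2).

#### A.2. The signs

Consider the real Clifford algebra with anticommuting generators $e_a$, $a\in\mathbb F$, satisfying $e_a^2=1$. Declare the ordered monomials $e_v$, $v\in\Omega$, to be orthonormal. Left multiplication by $\nu=d^{-1/2}\sum_ae_a$ is symmetric, and $\nu^2=1$, so it is orthogonal. Its entries are $\pm d^{-1/2}$ on the edges of the cube and zero elsewhere. It commutes with right multiplications and with the automorphisms $\pi_s:e_a\mapsto e_{a+s}$.

We now lift $H$ to this algebra. For a subcube $U\subset\mathbb F_2^m$, let $e_U$ be the product of the $e_a$, $a\in U$, in lexicographic order. Let $E$ be the group generated by the $e_U$ with
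$$U=\{x:\ x_i=1\text{ for all } i\in I\},\qquad |I|\le r .$$
These sets have sizes divisible by four and pairwise intersections of even size, so the generators are commuting involutions. Their supports are the Boolean monomials of degree at most $r$, which are linearly independent. Hence, for each $f$ of degree at most $r$, the group $E$ contains exactly one of $\pm e_f$. Call it $\hat e_f$.

The group $E$ is invariant under every $\pi_s$. It suffices to check this for a generator $e_U$ and the $i$-th unit vector $s$.

- If $i\notin I$, then $\pi_s$ permutes the factors of $e_U$ by $|U|/2$ transpositions. This number is even, so $e_U$ is fixed.
- If $i\in I$, then $\pi_se_U=e_{U'}$ with $U'=U+s$. The orders of the factors in $e_{U'}e_U$ and $e_{U\cup U'}$ differ by a permutation of the coordinates of a cube of dimension $t\ge3$. Each swap of two coordinates consists of $2^{t-2}$ transpositions and is therefore even. Thus $e_{U'}=e_{U\cup U'}e_U\in E$.

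It follows that $(s,f):z\mapsto\pi_s(z)\hat e_f$ is an orthogonal representation of $H$. It commutes with left multiplication by $\nu$, and $h$ sends $e_v$ to $\pm e_{hv}$.

By (F2), $H$ acts freely on $\Omega$. The invariant subspace therefore has an orthonormal basis of normalized orbit sums, one for each vertex of $\Omega/H$. Let $Q$ be the matrix of $\nu$ from the odd invariant subspace to the even one. It is orthogonal, of size $K=2^{d-1}/|H|$. By (F2), its entries are $\pm d^{-1/2}$ on the edges of the connected graph $\Omega/H$ and zero elsewhere. This proves (Q1).

#### A.3. Rigidity

By (F2), 4-cycles of $\Omega/H$ lift to 4-cycles of the cube. Two distinct vertices thus have either zero or two common neighbors. Orthogonality of $Q$ then forces the product of the signs around each 4-cycle to be $-1$.

The map $\sigma(Y)=QY^\top Q$ is an orthogonal involution on matrices. It sends $XQ$ to $X^\top Q$. Let $\mathcal T=\Pi\sigma\Pi$, a self-adjoint operator on the range of $\Pi$. Write the elements of this range as $Y=y\circ Q$, where $y$ is a function on the edges.

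For an edge $(i,k)$, split $\sum_{j,l}Q_{il}Y_{jl}Q_{jk}$ into the terms with $j=i$ or $l=k$ and the terms coming from 4-cycles. This gives
$$(\mathcal Ty)_{ik}=\frac1d\sum_ly_{il}+\frac1d\sum_jy_{jk}-\frac1d\Big(y_{ik}+\sum_{e}y_e\Big), \tag{4}$$
where $e$ ranges over the $d-1$ edges opposite to $(i,k)$ in a 4-cycle.

The functions $y_{ik}=a_i+b_k$ correspond to $Y\in\mathcal NQ$, and $\mathcal T$ fixes them. Their orthogonal complement consists of the $y$ with zero row and column sums. Lift such a $y$ to the cube, and let $y_a(v)$ be its value on the edge $\{v,v+1_a\}$. Then (4) becomes
$$(\mathcal Ty)_a(v)=-\frac1d\sum_{b\in\mathbb F}y_a(v+1_b).$$
This operator multiplies the character $(-1)^{\sum_{x\in S}v(x)}$ by $-1+2|S|/d$. Three observations restrict the characters occurring in $y_a$:

- Invariance under translation by $\mathcal C$, with (F1), gives $S=\emptyset$ or $|S|\ge w$.
- Invariance under translation by $1_a$ gives $a\notin S$.
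- Since $H$ is transitive on directions, all the $y_a$ have the same mean. The total sum of $y$ is zero, so this mean is zero and $S\neq\emptyset$.

On the complement of $\mathcal NQ$, the spectrum of $\mathcal T$ therefore lies in $[-1+2w/d,\ 1-2/d]$.

The orthogonal projection onto $\{XQ:X^\top=-X\}$ is $(I-\sigma)/2$. The squared operator norm of $\Pi(I-\sigma)/2$ equals the largest eigenvalue of $(I-\mathcal T)/2$, which is at most $1-w/d$. This proves (Q2).

If $X$ is symmetric and $XQ$ lies in the range of $\Pi$, then $\mathcal T$ fixes $XQ$, so $X\in\mathcal N$. The converse is immediate. This proves (Q3).

### B. The matrix $\Gamma$

Choose $\beta<1/2$ with $2\sqrt{\beta(1-\beta)}=\rho$. Since $\rho\le1/2$, we have $\beta<1/14$. The unit vector
$$t(v)=\big(\beta^{|v|}(1-\beta)^{d-|v|}\big)^{1/2}$$
satisfies $\sum_ut(u)t(u+v)=\rho^{|v|}$. Let $\tilde t$ equal $t$ on $|v|\le d/12$ and zero elsewhere. By Hoeffding's inequality, $\|t-\tilde t\|$ is exponentially small in $d$. Define
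$$g_{|v|}=\sum_u\tilde t(u)\tilde t(u+v)+d^{-1}\mathbb 1\{v=0\}.$$
Then $g_0=1+o(1)$, all $g_j$ are non-negative, and $g_j=0$ for $j>d/6$. Uniformly for $j\ge1$, the difference $g_j-\rho^j$ is exponentially small in $d$.

The kernel $g_{|u+v|}$ is positive definite and $H$-invariant. Let $\Gamma$ be its compression to the $H$-invariant functions on the odd vertices:
$$\Gamma_{[u][v]}=\sum_{h\in H}g_{|u+hv|}.$$
This matrix is positive definite and has constant row sums. Averaging over the neighbors of an even vertex $u$ gives
$$C_{[u][v]}=\sum_{h\in H}\bar g_{|u+hv|},\qquad \bar g_j=\frac{j\,g_{j-1}+(d-j)\,g_{j+1}}{d}.$$

If $|u+v|\le2$, then (F2) and the support of $g$ leave only the term $h=1$ in these sums. This gives the exact values $g_0$, $g_2$, and $c=\bar g_1=\rho^2+o(1)$.

In general, at most one $h$ has $|u+hv|<d/10$. The other terms are exponentially small, and there are at most $d^w$ of them. Finally, $g_j\le\rho^2+o(1)$ for $j\ge2$, and $\bar g_j\le\rho^4+o(1)$ for $j\ge3$. This proves (G1) and (G2), and hence Lemma 2. ∎

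### C. Proof of Theorem 1(b)

From now on $K$ is fixed.

#### C.1. Single steps

For a pair $(i,j)$, define vectors in $\mathbb R^P$ by
$$a_p=\tfrac12\big[(A_p)_{ii}-(A_p)_{jj}\big],\qquad b_p^\pm=\tfrac12\big[(A_p)_{ij}\pm(A_p)_{ji}\big].$$

**Rotations.** A rotation fixes $b^-$ and turns the pair $(a,b^+)$ through the angle $2\theta$. Along it, $\mathrm{Off}$ equals $2\|b^+\|^2$ plus a constant. At $\mathcal A^*$, equations (2) and (3) give $\langle a,b^+\rangle=0$ and $\|a\|>\|b^+\|$. Near $\mathcal A^*$, the optimal angle is therefore unique and smooth, and it vanishes exactly when $\langle a,b^+\rangle=0$.

**Shears.** A shear fixes $b^+$ and acts by
$$a\mapsto a\cosh2y+b^-\sinh2y,\qquad b^-\mapsto b^-\cosh2y+a\sinh2y. \tag{5}$$
JDTM minimizes $\|b^-\|^2$, which gives
$$\tanh4y=-\frac{2\langle a,b^-\rangle}{\|a\|^2+\|b^-\|^2}.$$
This is smooth near $\mathcal A^*$. Since (5) preserves $\|a\|^2-\|b^-\|^2$, the JDTM shear *minimizes* $\Phi$, whereas the rotation maximizes it.

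On a symmetric family with $a\ne0$, the value $y=0$ is the unique minimizer for all three non-trivial shear rules. Inside the $2\times2$ block, this follows from (5). Outside the block, it follows from $\|Su\|^2+\|S^{-1}u\|^2=2\cosh(2y)\|u\|^2$ for $u\in\mathbb R^2$.

Each of the three objectives is at least $2\|b^-\|^2$, which tends to infinity with $|y|$, uniformly near $\mathcal A^*$. Consequently, all steps are continuous at symmetric families near $\mathcal A^*$, however ties are broken.

**Linearization.** Equip $\mathbb R^{K\times K}/\mathcal N$ with the positive definite form $q(X_a)+J(X_s)$. Each generator of a step is either skew-symmetric or symmetric, and the Hessian in (2) has no mixed terms. So the derivative at $Q$ of a rotation step, or of a JDTM shear step, is the orthogonal projection that annihilates its generator.

The generators span the quotient, since $\mathcal N$ contains the diagonal matrices. A product of orthogonal projections preserves the norm of a vector only if every factor fixes it. Hence the linearized JDTM sweep has operator norm less than one. The same holds for a sweep of rotations on the skew-symmetric matrices.

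#### C.2. OJD and NOJD

Let $\mathcal O$ be the compact orthogonal similarity class of $\mathcal A^*$. We claim that, for every $\eta>0$, all iterates lie within $\eta$ of $\mathcal O$ once the input is close enough to $\mathcal A^*$.

Neither algorithm increases $\|\mathcal A\|$, so the iterates are bounded. Let $\mathcal B$ be a limit of iterates whose inputs tend to $\mathcal A^*$. Similarity invariants pass to the limit, so
$$\|\mathcal B\|^2\le\|\mathcal A^*\|^2=\sum_p\operatorname{tr}(B_p^2).$$
This forces every $B_p$ to be symmetric. Also $\operatorname{tr}([B_p,B_{p'}]^2)=0$, so the $B_p$ commute. Every linear combination of them has the same spectrum as the corresponding combination of $\mathcal A^*$. Thus $\mathcal B\in\mathcal O$, which proves the claim.

Parametrize $\mathcal O$ near $\mathcal A^*$ by skew-symmetric $X$, and let $\mathcal O_r$ be the ball $q(X)\le r^2$. For small $r$, all shears vanish there. By C.1, a sweep maps $\mathcal O_r$ into $\mathcal O_{r'}$ for some $r'<r$.

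By continuity and compactness, a sweep started within $\eta$ of $\mathcal O_r$ ends at a distance from $\mathcal O_{r'}$ that tends to zero with $\eta$. By the claim, it also ends within $\eta$ of $\mathcal O$. For small $\eta$, it therefore ends within $\eta$ of $\mathcal O_r$, and we conclude by induction. Taking $r$ and $\eta$ small keeps all intermediate iterates in $\mathcal U$.

#### C.3. JUST

Write $\lambda^*$ for the eigenvalue vectors of $\mathcal A^*$. They are distinct, so some linear combination of the $A_p^*$ has simple eigenvalues. Nearby jointly diagonalizable families therefore have continuous coordinates $(X,\lambda)$, where $Z=e^XQ$ and $X$ lies in a fixed complement of the commutant. Small steps preserve $\lambda$.

By Theorem 1(a), for small $r$ and $\lambda=\lambda^*$, the point $X=0$ is the unique minimizer of $\mathrm{Off}$ on $\|X\|\le r$. Choose $r'<r$ so that, for $\lambda$ near $\lambda^*$, one shear or rotation from $\|X\|\le r'$ lands in $\|X\|\le r$.

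An input close enough to $\mathcal A^*$ has a smaller value of $\mathrm{Off}$ than every point of the shell $r'\le\|X\|\le r$ with the same $\lambda$. JUST never increases $\mathrm{Off}$, so it never reaches the shell.

#### C.4. JDTM

The function $\Phi$ is invariant under row and column scalings of $Z$. Near $Q$ the support of $Z$ is connected, so the scaling orbits have constant dimension $2K-1$ and foliate a neighborhood of $Q$. Take a smooth transverse coordinate $\xi\in\mathbb R^{K\times K}/\mathcal N$.

By (2), (3), and (Q3), the Hessian of $\Phi$ in $\xi$ is non-degenerate. For $\lambda$ near $\lambda^*$, the implicit function theorem gives a critical point $\xi_\lambda$ near zero. The derivatives of $\Phi$ along the rotation and the shear are non-zero multiples of $\langle a,b^+\rangle$ and $\langle a,b^-\rangle$. By C.1, every step therefore fixes the whole leaf $\xi=\xi_\lambda$.

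The steps are smooth in $(Z,\lambda)$, so a sweep moves $Z$ by $O(\|\xi-\xi_\lambda\|)$. By the linearization in C.1 and the mean value theorem, it also multiplies $\|\xi-\xi_\lambda\|$ by at most a constant less than one, uniformly near $(Q,\lambda^*)$.

While the iterates remain in this neighborhood, their total displacement is bounded by a geometric series. Its sum tends to zero as the input tends to $\mathcal A^*$. Hence, for close enough inputs, they never leave. ∎

### D. Proof of Proposition 3

Let $\Gamma=\operatorname{diag}(\omega)$, so that $\Phi(Z)=\sum_{j,l}\omega_lZ_{jl}^4$, and let $Z$ be a local maximum. Put $b_{jl}=Z_{jl}^2$ and $F_{jl}=\omega_lZ_{jl}^3$. Stationarity says that $FZ^\top$ is symmetric.

Choose $(i,k)$ maximizing $\omega_kb_{ik}$. Call this maximum $\mu$, and put $b=b_{ik}$ and
$$L=\sum_l\omega_lb_{il}^2+\sum_j\omega_kb_{jk}^2 .$$
Then $2\mu b\le L\le2\mu$. Let $z=Ze_k$ and $X=e_iz^\top-ze_i^\top$, so that $(XZ)_{jl}=\delta_{ji}\delta_{lk}-Z_{jk}Z_{il}$. Half the coefficient of $t^2$ in $\Phi(e^{tX}Z)$ is
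$$3\sum_{j,l}\omega_lb_{jl}(XZ)_{jl}^2+\operatorname{tr}(FZ^\top X^2).$$

The trace equals $2\mu b-L$. The sum equals $\mu(1-2b)+\sum_{j,l}\omega_lb_{jl}b_{jk}b_{il}$. Keeping only the terms with $j=i$ or $l=k$ bounds this last sum below by $bL-\mu b^2$. The displayed expression is therefore at least
$$\mu(3-4b-3b^2)+(3b-1)L\ \ge\ \begin{cases}\mu(1-b)(1+3b),& b\le1/3,\\ 3\mu(1-b)^2,& b\ge1/3.\end{cases}$$
At a local maximum this forces $b=1$. Delete row $i$ and column $k$, and apply induction. ∎

### E. Proof of Theorem 4

#### E.1. Generalized covariance matrices

Take $\mathcal A^*$ with $P=K$. Choose an orthogonal $Z$ close to $Q$ such that, in each column, the entries are non-zero and have distinct absolute values. Such matrices are dense. Let $\Sigma$ be diagonal, with decreasing distinct entries slightly below one, and put $D_1=D_2=\Sigma^{1/2}Z$.

The sources will be symmetric with unit variance. Then $\operatorname{cov}(x_1,x_2)=\Sigma$ and $W_1=W_2=\Sigma^{-1/2}$. Whatever the sources are, $\mathbb E|(D_j\alpha)_m|\le1$. We can thus choose isotropic Gaussian noise so that the average of $\mathbb E|x_{jm}|$ is $2$. This fixes $\delta_1=\delta_2=0.05$.

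Let $\psi_k$ be the cumulant generating function of $\alpha_k$. The noise does not enter $S_{12}(t)$, and both default targets with index $p$ equal
$$Z\operatorname{diag}\big(\psi_k''(0.05\,Z_{pk})\big)_{k\le K}\,Z^\top .$$
We claim that, for small $\eta>0$, there are symmetric sources with
$$\psi_k''(0)=1,\qquad \psi_k''(0.05\,Z_{pk})=1+\eta(\lambda_k)_p\quad\text{for all }p. \tag{6}$$

Fix $k$, and put $h_0=0$ and $h_p=0.05|Z_{pk}|$. Let $\phi$ be the standard normal density. Consider the densities $\phi\cdot(1+\sum_{p=0}^Kc_pu_p)$, where the $u_p$ are bounded, even, and orthogonal to $\phi$, and $c$ is small. For such a density,
$$\psi''(h)=1+\sum_pc_p\int u_p(x)\phi''(x-h)\,dx+O(\|c\|^2).$$
Since the $h_p$ are distinct, the even functions $\phi(x)$ and $\phi''(x-h_p)+\phi''(x+h_p)$, $0\le p\le K$, are linearly independent. Choose the $u_p$ dual to the latter and orthogonal to the former. The inverse function theorem then gives (6). As $\lambda_k\ne0$, the function $\psi_k''$ is not constant, so the source is non-Gaussian.

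The targets are now two copies of $(I+\eta Z\Lambda_pZ^\top)_p$. Adding the identity, scaling by $\eta$, and duplicating the family change no step of the algorithms. A different choice of signs in the SVD only conjugates the targets by a diagonal sign matrix, since each $\psi_k''$ is even.

By Theorem 1(b) and C.1, all shears vanish, $R$ stays orthogonal, and $R^\top Z$ stays close to $Q$ up to signs. Its entries are the cosines between the columns of $R$ and those of $Z$. Since $\widehat D_1=\Sigma^{1/2}R$ and $D_1=\Sigma^{1/2}Z$, part (a) follows when $\Sigma$ is close enough to $I$.

#### E.2. Cumulants

Take standard exponential sources, which have variance $1$ and third cumulant $2$, and any bounded non-negative noise. Put $V_j=W_jD_j$, so that $V_2=V_1^{-\top}$. By the diagonal form of the T-cumulants (Podosinnikova et al., 2016, Section 3.1), the targets are
$$V_1\operatorname{diag}\big(2(V_j)_{pk}\big)_{k\le K}\,V_1^{-1},\qquad j=1,2,\quad p\le K.$$
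Their Gram matrix is $4\big(V_1^\top V_1+(V_1^\top V_1)^{-1}\big)$.

Choose $a>0$ with $a\Gamma\succeq2I$. Let $G$ be a positive definite function of $\Gamma$ with $G+G^{-1}=a\Gamma$. Since $\Gamma$ has constant row sums, $G\mathbf 1$ is a positive multiple of $\mathbf 1$. For small $\eta>0$, the matrices
$$D_2=\mathbf 1\mathbf 1^\top+\eta I,\qquad D_1=D_2G$$
are therefore invertible and have positive entries.

The cross-covariance $D_2GD_2^\top$ is symmetric positive definite, so the SVD gives $W_1=W_2$. Hence $V_1=V_2G$ and $V_1^\top V_1=G$. The Gram matrix of the targets is $4a\Gamma$, and Theorem 1 applies. ∎

### F. Proof of Theorem 5

Fix one instance of Theorem 1 with $\epsilon=1/2$, consisting of $n$ matrices of size $n$. Let $E(R)=\mathrm{Off}((R\Lambda_pR^\top)_p)$ on $O(n)$. Let $U_\tau$ be the component of $\{E<E(Q)+\tau\}$ containing $Q$. Choose $\tau>0$ so small that $Q$ is the only critical point in the closure of $U_{3\tau}$ and minimizes $E$ there. Let $\pi_0>0$ be the Haar measure of $U_\tau$.

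For $K=\ell n$, use the eigenvalue vectors $(j,\delta\lambda_k)\in\mathbb R^{n+1}$, with $j\le\ell$ and $k\le n$. Then $\mathrm{Off}=f_0+\delta^2f_1$, where $f_0$ comes from the first matrix. The zero set $\mathcal M$ of $f_0$ consists of the row permutations of block diagonal orthogonal matrices. The Hessian of $f_0$ is positive definite in the directions normal to $\mathcal M$. On $\mathcal M$, the function $f_1$ is the sum of $E$ over the $\ell$ blocks.

**The flow of $f_0$.** At a critical point outside $\mathcal M$, the first matrix has a non-zero entry $(i,j)$ with equal diagonal entries at $i$ and $j$. The corresponding rotation has negative curvature. By Łojasiewicz's convergence theorem and the center-stable manifold theorem, almost every trajectory converges to a point of $\mathcal M$.

The flow commutes with right multiplication by $O(n)^\ell$. From a uniform start, the blocks of the limit are therefore independent and uniform. With probability $1-(1-\pi_0)^\ell$, one of them lies in $U_\tau$. Fix such a start and such a block.

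**The perturbed flow.** Near $\mathcal M$, let $z$ be the distance to $\mathcal M$, and evaluate $E$ on the chosen block of the nearest point of $\mathcal M$. Along the flow of $f_0+\delta^2f_1$,
$$\dot z\le-c_1z+C_1\delta^2,\qquad \dot E\le-\delta^2\|\nabla E\|^2+C_1(z^2+\delta^4),$$
with positive constants independent of $\delta$. For the second bound, note that on $\mathcal M$ the gradient of $E$ is tangent to $\mathcal M$, and so lies in the kernel of the Hessian of $f_0$. Thus $\langle\nabla E,\nabla f_0\rangle=O(z^2)$, while $\langle\nabla E,\nabla f_1\rangle=\|\nabla E\|^2+O(z)$.

Fix a small $z_0>0$. For all small $\delta$, continuous dependence brings the flow to a point with $z\le z_0$ and with the block in $U_\tau$. Measuring time from then on, $z(t)\le z_0e^{-c_1t}+C_1\delta^2/c_1$.

On $U_{3\tau}\setminus U_\tau$, the norm of $\nabla E$ is bounded below. For small $\delta$, we therefore have $\dot E\le2C_1z_0^2e^{-2c_1t}$ there. For small $z_0$, the integral of this bound is less than $\tau$. The block never leaves $U_{3\tau}$, so the flow does not converge to a joint diagonalizer.

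By Fatou's lemma, the upper limit of the success probability as $\delta\to0$ is at most $(1-\pi_0)^\ell$. For small enough $\delta$, this probability is at most $2(1-\pi_0)^{K/n}\le 2e^{-\pi_0K/n}$. ∎
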